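# Minimum-time junctions with a singular arc of order one: corners or spirals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how an extremal of a multi-input control-affine minimum-time problem, with controls in a convex body $U$, can enter or leave a normal singular arc that satisfies Goh condition and the strengthened generalized Legendre condition. For small $U$ the answer is decided by one tensor, the trace-free part of the third-order brackets of the controlled fields. It vanishes when there are two inputs, and also under High Order Goh Condition. If it vanishes, and $U$ is subanalytic and lies in an explicit half-space, then every junction is a corner whose direction is determined by a normal to $U$. The half-space restriction is void under High Order Goh Condition. If the tensor does not vanish, there are arbitrarily small strictly convex semialgebraic sets $U$ for which time-optimal trajectories join the arc along logarithmic spirals. Thus a Fuller phenomenon occurs at order one. We give examples in which $U$ is a ball or a cube.

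## 1. Introduction

We consider the problem

$$\min T \tag{1.1}$$

subject to

$$\dot\xi=\Big(f_0+\sum_{i=1}^m u_if_i\Big)(\xi),\qquad \xi(0),\ \xi(T)\ \text{given},\qquad u(t)\in U. \tag{1.2}$$

Here $f_0,\dots,f_m$ are $C^\infty$ vector fields on an $n$-dimensional manifold $M$, the controls are measurable, and $U\subset\mathbb R^m$ is a convex body, that is, a compact convex set with non-empty interior.

Let $\widehat\lambda$ be a normal singular extremal, with smooth control $\widehat u(t)\in\operatorname{int}U$, that satisfies Goh condition and the strengthened generalized Legendre condition. We ask how other extremals get on and off it. We shift time so that this happens at $t=0$.

**Definition 1.1.** An *exit extremal* is an extremal $(\lambda,u)$, defined for small $t\ge0$, such that $\lambda(0)=\widehat\lambda(0)$ and $u$ is not a.e. equal to $\widehat u$ on any interval $[0,t]$. *Entry extremals* are defined in the same way for $t\le 0$. Set

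$$Y(t)=\frac1t\int_0^tu(s)\,ds .$$

The junction is a *corner* if $Y(t)$ has a limit, different from $\widehat u(0)$, as $t\to0$. It is a *spiral* if $Y(t)=Y_*(\log|t|)+o(1)$ for a non-constant continuous periodic function $Y_*$.

At a corner the trajectory has a one-sided derivative. At a spiral it has none, and the control cannot be piecewise continuous.

Chittaro and Stefani [6] prove the strong-local optimality of such singular arcs for non-involutive controlled fields, under regularity and coercivity hypotheses. They also require *High Order Goh Condition* (HOGC): $\widehat\lambda$ annihilates the Lie algebra generated by $f_1,\dots,f_m$. They justify HOGC by showing that it is necessary when $U=\mathbb R^m$. For bounded $U$ it is not necessary, and one may wonder what is lost without it. We show that what can be lost is the regularity of the junctions, and we identify the part of HOGC that is responsible.

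For a scalar control, junctions are governed by the parity of the order of the arc [12, 14]. Jumps of the control are associated with order one, and chattering with order two [18]. For several inputs, Zelikin, Lokutsievskiy and Hildebrand [19] give junction conditions, together with examples of higher order in which the control winds on a torus. Chukanov and Milyutin [7] study junctions in quadratic model problems.

The closest result on arcs of order one is due to Lokutsievskii [13], who describes the neighbouring synthesis when $U$ is a polyhedron and the control is holonomic. We treat non-involutive fields and curved control sets, but we describe only the germ of the junction. The works [2, 4] concern different situations, namely isolated switchings and generic systems; for $m\ge2$, generic systems have no Goh arcs [5]. The relevance of third-order brackets to the optimality of the singular arc itself was found by Dmitruk [8].

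We split the third-order brackets at $\widehat\lambda(0)$ into a trace $\mu\in\mathbb R^m$ and a trace-free part $\mathcal T$, which we call the *twist*. The main result, Theorem 5.2, is the following alternative.

- If $\mathcal T=0$ and $1+\langle\mu,v-\widehat u(0)\rangle>0$ for all $v\in U$, no junction is a spiral. If $U$ is also subanalytic, every junction is a corner. This applies to all subanalytic bodies under HOGC, and to all small ones when $m=2$.
- If $\mathcal T\ne0$, then for suitable arbitrarily small semialgebraic $U$ there are spiral junctions, and short trajectories through them are the unique minimizers between their end points.

The proof combines four facts.

- A change of time, depending on the control, removes $\mu$.
- When no third-order term is left, a blow-up at the junction has a monotone quantity. This is a one-dimensional form of Weiss's formula for obstacle problems [3, 17]. The Łojasiewicz inequality then gives a unique limit, as in Simon's method [16].
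- If $U$ is close to a small ball, the direction of the junction drifts along a vector field on $S^{m-1}$. The shape of $U$ contributes an arbitrary gradient to this field, and the twist is exactly the obstruction to its being a gradient. A closed orbit gives spirals, through an invariant manifold argument of the kind used for chattering in [18].
- Goh's transformation [10] and the curvature of $\partial U$ show that these spirals are optimal.

Section 2 contains the assumptions, and Section 3 introduces the twist. The blow-up is studied in Section 4, and the main result is proved in Section 5. Section 6 is devoted to examples. Two technical proofs are postponed to the Appendices.

## 2. Notations and standing assumptions

We write $a\cdot f=\sum_{i=1}^m a_if_i$ for $a\in\mathbb R^m$, and we denote by $\pi:T^*M\to M$ the projection. Let $F_i(\ell)=\langle\ell,f_i(\pi\ell)\rangle$ and $F=(F_1,\dots,F_m)$. The Hamiltonian field of $F_i$ is $\vec F_i$, and $\{F_i,\Phi\}$ is the derivative of a function $\Phi$ along it. We set

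$$F_{ij}=\{F_i,F_j\},\qquad F_{ijk}=\{F_i,F_{jk}\}.$$

These are the Hamiltonians of $[f_i,f_j]$ and $[f_i,[f_j,f_k]]$. The support function of $U$ is $h_U$.

An *extremal* is a Lipschitz curve $\lambda$ in $T^*M$, together with a control $u$, such that a.e.

$$\dot\lambda=\vec F_0(\lambda)+\sum_iu_i\vec F_i(\lambda),\qquad \langle p,u\rangle=h_U(p),\qquad\text{where } p=F(\lambda). \tag{2.1}$$

The function $F_0(\lambda)+h_U(p)$ is constant along an extremal [1].

**Assumption 1.** The pair $(\widehat\lambda,\widehat u)$ is smooth near $t=0$, solves the differential equation in (2.1), and satisfies $F(\widehat\lambda)\equiv0$ and $F_0(\widehat\lambda)\equiv1$. The vectors $f_1,\dots,f_m$ are linearly independent at $q_0=\pi\ell_0$, where $\ell_0=\widehat\lambda(0)$.

Translating the controls, we suppose that $\widehat u(0)=0$. All control sets will contain $0$ in their interior, so $\widehat\lambda$ is an extremal near $t=0$ for each of them.

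**Assumption 2 (Goh condition).** $F_{ij}(\widehat\lambda)\equiv0$ for $i,j=1,\dots,m$.

Differentiating $F_i(\widehat\lambda)\equiv 0$ gives $F_{0i}(\widehat\lambda)\equiv0$. Differentiating $F_{0i}(\widehat\lambda)$ and $F_{ij}(\widehat\lambda)$ at $t=0$ gives $F_{00i}(\ell_0)=F_{0ij}(\ell_0)=0$. By the Jacobi identity, the matrix $\mathbb L=(F_{ij0}(\ell_0))$ is then symmetric.

**Assumption 3 (Strengthened generalized Legendre condition).** $\mathbb L$ is negative definite.

After a linear change of the controls, $\mathbb L=-I$. All Euclidean notions in $\mathbb R^m$ refer to this normalization. Assumptions 1–3 are in force throughout, and they give the following properties.

**(P1)** The functions $F_i,F_{ij},F_{0i}$ vanish along $\widehat\lambda$, and $F_{k0i}(\ell_0)=\delta_{ki}$, for $i,j,k\geq1$.

**(P2)** For an extremal through $\ell_0$ we have, in any chart,
$$\pi\lambda(t)=q_0+t\,\big(f_0+Y(t)\cdot f\big)(q_0)+O(t^2).$$
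Hence $\pi\lambda$ has a one-sided derivative at $0$ if and only if $Y$ has a one-sided limit.

**(P3)** Replace every $f_i$ by $-f_i$, and $(\lambda(t),u(t))$ by $(-\lambda(-t),u(-t))$. This exchanges entry and exit extremals. It preserves the assumptions, time optimality, and the values of all $F_{ijk}$ at the junction. It is therefore enough to study exits.

The letters $c,C$ denote positive constants that may change from line to line.

## 3. The twist tensor

### 3.1. Construction of the twist

For $a,b,d\in\mathbb R^m$ define the number $\mathcal B(a,b,d)$ and the vector $B(a)b$ by

$$\mathcal B(a,b,d)=\langle B(a)b,d\rangle=\big\langle\ell_0,[a\cdot f,[b\cdot f,d\cdot f]](q_0)\big\rangle .$$

The components of $\mathcal B$ are $\mathcal B_{kij}=F_{kij}(\ell_0)$. The tensor is skew in its last two arguments, and its cyclic sum is zero. HOGC implies $\mathcal B=0$.

**Definition 3.1.** The *trace* $\mu$ and the *twist* $\mathcal T$ are

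$$\mu_i=\frac1{m-1}\sum_k\mathcal B_{kik},\qquad \mathcal T_{kij}=\mathcal B_{kij}-\mu_i\delta_{kj}+\mu_j\delta_{ki},$$

with $\mu=0$ if $m=1$.

By construction $\sum_k\mathcal T_{kik}=0$. The vector field $B(\theta)\theta$ is tangent to the unit sphere $S=S^{m-1}$. Let $\omega$ be the dual 1-form on $S$, so that $\omega_\theta(a)=\mathcal B(\theta,\theta,a)$.

**Lemma 3.1.** *The twist vanishes if and only if $\omega$ is closed. In particular it vanishes if $m\le2$.*

*Proof.* Let $a,b\perp\theta$. Using the cyclic identity,

$$d\omega_\theta(a,b)=2\mathcal B(\theta,a,b)+\mathcal B(a,\theta,b)+\mathcal B(b,a,\theta)=3\mathcal B(\theta,a,b)=3\mathcal T(\theta,a,b).$$

So $\mathcal T=0$ implies $d\omega=0$.

Conversely, suppose that $\mathcal T(\theta,a,b)=0$ whenever $a,b\perp\theta$. For distinct $i,j,k$ we have $\mathcal T_{kij}=0$. The choice $\theta=e_j+e_k$, $a=e_i$, $b=e_j-e_k$ then gives $\mathcal T_{jij}=\mathcal T_{kik}$. Thus $\mathcal T_{kik}$ does not depend on $k\ne i$, and it vanishes because the trace is zero. Skew-symmetry accounts for the remaining components. ∎

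**Remark 3.1.** If $m=3$, then $\mathcal B(a,b,d)=\det(Aa,b,d)$ for a trace-free matrix $A$, and the twist corresponds to the symmetric part of $A$. When $A$ is symmetric, $B(\theta)\theta=A\theta\times\theta$ has the form of Euler's rigid body equations.

### 3.2. Removing the trace

Suppose that

$$1+\langle\mu,v\rangle>0\qquad\text{for all }v\in U. \tag{3.1}$$

The projective map $v\mapsto v^\mu=v/(1+\langle\mu,v\rangle)$ sends $U$ onto a convex body $U^\mu$ with $0$ in its interior. It preserves strict convexity and subanalyticity. Define

$$H_0=F_0-1,\qquad H_i=F_i-\mu_iH_0,\qquad H=(H_1,\dots,H_m).$$

**Lemma 3.2.** *Assume (3.1), and let $(\lambda,u)$ be an extremal through $\ell_0$. In the time $s=t+\langle\mu,\int_0^tu\rangle$, the pair $(\lambda,u^\mu)$ satisfies (2.1) for $H_0,\dots,H_m$ and $U^\mu$. Exit extremals remain exit extremals, and*

$$\frac1s\int_0^su^\mu\,ds=Y(t)^\mu .$$

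*The new Hamiltonians satisfy (P1), and $H_{kij}(\ell_0)=\mathcal T_{kij}$.*

*Proof.* For every $v\in U$ we have the identity of functions

$$H_0+\langle v,F\rangle=(1+\langle\mu,v\rangle)\,(H_0+\langle v^\mu,H\rangle).$$

It gives the differential equation in the time $s$. Along $\lambda$, the left-hand side is non-positive and vanishes for $v=u(t)$. This gives the maximum condition.

The change of time is undone by $dt/ds=1-\langle\mu,u^\mu\rangle$, so controls with different germs at $0$ keep different germs. The formula for the mean follows from $u^\mu ds=u\,dt$.

Finally,
$$H_{0i}=F_{0i},\qquad H_{ij}=F_{ij}-\mu_iF_{0j}+\mu_jF_{0i}.$$
These functions and the $H_i$ vanish along $\widehat\lambda$. Take their brackets with $H_k$ and use $F_{00i}(\ell_0)=F_{0ij}(\ell_0)=0$. We obtain $H_{k0i}(\ell_0)=\delta_{ki}$ and $H_{kij}(\ell_0)=\mathcal T_{kij}$. ∎

## 4. Geometry near the junction

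Given an exit extremal, set

$$y(t)=\int_0^tu,\qquad z(t)=\int_0^t(u-\widehat u)=y(t)+O(t^2).$$

The next lemma and proposition use only (2.1), (P1) and the smoothness of the reference pair, with $\widehat u(0)=0$. They therefore apply also to the Hamiltonians of Lemma 3.2.

**Lemma 4.1.** *With $r(t)=t|z(t)|+\int_0^t|z|$, we have*

$$F_{ij}(\lambda)=\mathcal B(z,e_i,e_j)+O(r),\qquad \dot p=z+B(z)u+O(r). \tag{4.1}$$

*Proof.* In a chart of $T^*M$, let $\rho=\lambda-\widehat\lambda-\sum_kz_k\vec F_k(\widehat\lambda)$. Since $u$ is bounded, $|\dot\rho|\le C(|\rho|+|z|)$, and so $|\rho|\le C\int_0^t|z|$. If a smooth function $\Phi$ vanishes along $\widehat\lambda$, Taylor's formula gives

$$\Phi(\lambda)=\sum_kz_k\{F_k,\Phi\}(\ell_0)+O(r).$$

Apply this to $F_{ij}$ and $F_{0i}$, and recall that $\dot p_i=F_{0i}(\lambda)+\sum_ju_jF_{ji}(\lambda)$. ∎

**Proposition 4.1.** *Let $\mathcal B=0$, let $U$ be any convex body with $0\in\operatorname{int}U$, and let $(\lambda,u)$ be an exit extremal. As $t\to0^+$:*

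1. *the limit points of $Y$ form a connected set of points $v\in\partial U$ at which $v$ itself is an outer normal to $U$;*
2. *for every $k>1$, the oscillation of $Y$ on $[t,kt]$ tends to zero;*
3. *if $U$ is subanalytic, $Y$ converges; if $U$ is also strictly convex, $u$ converges to the same limit after modification on a null set.*

*Proof.* By (4.1), $|z|\le Ct$ and $|p|\le Ct^2$. We first prove the opposite inequality for $z$.

For small $t$ the point $\widehat u(t)$ stays away from $\partial U$, so $\langle p,u-\widehat u\rangle\ge c|p|$. Hence

$$\frac d{dt}\langle p,z\rangle\ge|z|^2+c|p|-Cr|z|.$$

By the Cauchy–Schwarz inequality, $\int_0^tr|z|\le2t\int_0^t|z|^2$. Therefore, for small $t$,

$$N(t):=\int_0^t(|z|^2+|p|)\le C|p(t)||z(t)|\le C\dot N(t)^{3/2}.$$

Since $\lambda$ is an exit extremal, $N(t)>0$ for $t>0$. It follows that $\frac d{dt}N^{1/3}\ge c$, so $|p||z|\ge ct^3$. Thus $|z|\ge ct$, and $|Y|\ge c$ for small $t$.

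Now put $\sigma=\log t$ and $P=p/t^2$, and let a prime denote $d/d\sigma$. Then

$$P'=D+O(e^\sigma),\qquad Y'=u-Y,\qquad\text{where } D=Y-2P .$$

Since $Y$ is a mean of points of $U$, it belongs to $U$, and the gap $G=h_U(P)-\langle P,Y\rangle$ is non-negative. Set

$$W=\langle P,Y-P\rangle,\qquad \Delta=|D|^2+G .$$

We have $W'=\langle P',D\rangle+\langle P,u-Y\rangle$. By the maximum condition,

$$W'=\Delta+O(e^\sigma). \tag{4.2}$$

The function $W$ is bounded. Hence $\Delta$ is integrable near $-\infty$, and $W$ has a limit $W_*$ there. Since $\Delta$ is Lipschitz in $\sigma$, it tends to zero.

Every limit point $(v,P_*)$ of $(Y,P)$ thus satisfies $v=2P_*\ne0$ and $h_U(v)=|v|^2$. The limit set of a bounded continuous curve is connected, and (1) follows. Statement (2) holds because $P'\to0$ and $Y-2P\to0$.

The convergence of $Y$ and $P$ for subanalytic $U$ is proved in Appendix A. If $U$ is strictly convex, the maximizer of $\langle P,\cdot\rangle$ on $U$ is a continuous function of $P\neq0$, and so $u\to v$. ∎

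We now turn to the case $\mathcal T\ne0$. For a smooth function $g$ on $S$, with spherical gradient $\nabla g$, let

$$V_g(\theta)=\nabla g(\theta)+B(\theta)\theta .$$

**Lemma 4.2.** *If $\mathcal T\ne0$, there is a polynomial $g$ such that $V_g$ has a closed orbit whose $m-2$ non-trivial multipliers all have modulus greater than one.*

*Proof.* By Lemma 3.1 and Stokes' theorem, there is a small circle $\gamma\subset S$ on which the mean value $k$ of $\omega(\mathbf t)$ is non-zero. Here $\mathbf t$ is the unit tangent.

The field $k\mathbf t-B(\theta)\theta$, defined along $\gamma$, has zero circulation. It is therefore the restriction to $\gamma$ of the gradient of a smooth function $g_0$. Let $\psi$ be smooth on $S$ and equal to $\frac12\operatorname{dist}(\cdot,\gamma)^2$ near $\gamma$, and take $g=g_0+K\psi$.

Then $V_g=k\mathbf t$ on $\gamma$, so $\gamma$ is a closed orbit. In a periodic orthonormal normal frame, the normal variational equation is $\dot\eta=(KI+A(t))\eta$, with $A$ independent of $K$. For large $K$ all its non-zero solutions grow exponentially. Such an orbit persists when $g$ is replaced by a polynomial that is $C^2$-close to it. ∎

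Fix this $g$, and write $\theta=P/|P|$ for $P\ne0$. For small $\varepsilon>0$, the function

$$h_\varepsilon(P)=|P|\,(1+\varepsilon g(\theta))$$

is the support function of a strictly convex semialgebraic body $K_\varepsilon$. This body has analytic boundary, contains $0$ in its interior and lies in the ball of radius $2$. The maximum of $\langle P,\cdot\rangle$ on it is attained at

$$\nu(P)=\nabla h_\varepsilon(P)=\theta+\varepsilon\,\big(g(\theta)\theta+\nabla g(\theta)\big).$$

The function $2|P|-h_\varepsilon(P)$ is convex too. Comparing it with its tangent plane shows that $K_\varepsilon$ lies in the ball of radius $2$ centred at $\nu(P)-2\theta$. Equivalently,

$$\langle P,v-\nu(P)\rangle\le-\tfrac14|P|\,|v-\nu(P)|^2\qquad(v\in K_\varepsilon). \tag{4.3}$$

**Proposition 4.2.** *Let $\mathcal T\ne0$ and $U=\varepsilon K_\varepsilon$, with $\varepsilon$ small enough. Then there is an $(m-1)$-parameter family of exit extremals with a spiral junction. Each of them satisfies $|p(t)|\ge\varepsilon t^2/4$ for small $t$.*

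*Proof. Step 1: the blow-up.* Treat $p$ as an independent unknown, and consider the system

$$\dot y=u,\qquad\dot\lambda=\vec F_0+\sum_i u_i\vec F_i,\qquad\dot p_i=F_{0i}(\lambda)+\sum_ju_jF_{ji}(\lambda),\qquad u=\varepsilon\nu(p).$$

In a chart of $T^*M$, substitute

$$y=\varepsilon tZ,\qquad p=\varepsilon t^2P,\qquad\lambda=\widehat\lambda(t)+\varepsilon t\Big(\sum_kZ_k\vec F_k(\ell_0)+R\Big).$$

By (P1) and Hadamard's lemma, for fixed $\varepsilon$ we obtain an autonomous system in the time $\sigma=\log t$. It extends smoothly across $t=0$ on $\{P\ne0\}$, and it has the form

$$
\begin{aligned}
t'&=t, & R'&=-R+O(t),\\
Z'&=\nu(P)-Z,\qquad & P'&=Z-2P+\varepsilon B(Z)\nu(P)+O(|R|+|t|).
\end{aligned}\tag{4.4}
$$

The set $\{t=0,\ R=0\}$ is invariant and carries the system

$$Z'=\nu(P)-Z,\qquad P'=Z-2P+\varepsilon B(Z)\nu(P). \tag{4.5}$$

*Step 2: a closed orbit of (4.5).* We use Fenichel's theorem [9, Theorem 9.1] in the following form. Let a smooth field $X_\varepsilon$ have, for $\varepsilon=0$, a closed manifold $\mathcal M$ of equilibria whose normal eigenvalues have negative real part. Then, for small $\varepsilon$, the manifold persists as a normally attracting invariant manifold. The field induced on it is $\varepsilon\,\Pi\,\partial_\varepsilon X_\varepsilon|_{\varepsilon=0}+O(\varepsilon^2)$ in the $C^1$ norm, where $\Pi$ projects onto $T\mathcal M$ along the range of $DX_0$.

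For $\varepsilon=0$, system (4.5) has the sphere of equilibria $\mathcal M=\{(\theta,\theta/2):\theta\in S\}$. The linearization splits into two parts.

- On the components along $\theta$ it is $(\delta Z,\delta P)\mapsto(-\delta Z,\ \delta Z-2\delta P)$, with eigenvalues $-1$ and $-2$.
- On the components orthogonal to $\theta$ it is $(\delta Z,\delta P)\mapsto(2\delta P-\delta Z,\ \delta Z-2\delta P)$, with eigenvalues $0$ and $-3$.

In the coordinate $\theta$, the projection $\Pi(\delta Z,\delta P)$ is therefore $\frac23$ of the component of $\delta Z+\delta P$ orthogonal to $\theta$. The $\varepsilon$-derivative of the field on $\mathcal M$ is $(g\theta+\nabla g,\ B(\theta)\theta)$. Hence the induced equation is

$$\theta'=\tfrac23\,\varepsilon\,V_g(\theta)+O(\varepsilon^2).$$

By Lemma 4.2, system (4.5) has a hyperbolic closed orbit $(Z_*,P_*)$ with exactly $m-2$ expanding multipliers. As $\varepsilon\to0$ it converges, as a set, to the closed orbit of $V_g$ in $\mathcal M$. So, for small $\varepsilon$, the function $Z_*$ is non-constant and $|P_*|>1/3$.

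*Step 3: the extremals.* Fix such an $\varepsilon$. The variational equation of (4.4) along the closed orbit is block triangular. The variable $t$ adds one expanding multiplier, and $R$ adds only contracting ones.

The orbit is thus hyperbolic for (4.4). Its unstable manifold has dimension $m$ and is transversal to $\{t=0\}$. For small $t_0>0$, its section by $\{t=t_0\}$ contains an $(m-1)$-dimensional manifold. The solutions through these points approach the closed orbit with asymptotic phase as $\sigma\to-\infty$ [11, Chapter IX].

Along each of them, $\lambda(t)\to\ell_0$ as $t\to0^+$. The difference $p-F(\lambda)$ is constant and tends to zero, so $p=F(\lambda)$. Hence $(\lambda,u)$ is an extremal, and

$$Y(t)=\varepsilon Z_*(\log t+\sigma_0)+o(1)$$

for some $\sigma_0$. The bound on $p$ follows from $|P_*|>1/3$. Different solutions have different controls, because $u$ determines $y$, $\lambda$ and $p$. ∎

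## 5. The result

We first give a sufficient condition for optimality across a junction. Fix $c_0\ge1$ such that $|\mathcal B(a,b,d)|\le c_0|a||b||d|$.

**Theorem 5.1 (Short-time sufficient condition).** *Let $0<\varepsilon\le1/(20c_0)$, and let $U$ lie in the ball of radius $2\varepsilon$ centred at $0$. Let $(\lambda,u)$ be an exit extremal such that, for a.e. small $t>0$,*

$$\langle p(t),v-u(t)\rangle\le-\frac{t^2}{16}|v-u(t)|^2\qquad\text{for all }v\in U. \tag{5.1}$$

*Extend it by $(\widehat\lambda,\widehat u)$ for $t<0$, and set $\xi=\pi\lambda$. Then, for all small $\tau>0$, the trajectory $\xi|_{[-\tau,\tau]}$ is the unique minimum-time trajectory between its end points.*

*Proof.* Let $\tilde\xi$ be an admissible trajectory on $[-\tau,\tau]$, with control $\tilde u$ and with $\tilde\xi(-\tau)=\xi(-\tau)$. For small $\tau$ all such trajectories stay in one chart around $q_0$. The constants below do not depend on $\tau$ or on $\tilde\xi$. Set

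$$w=\tilde u-u,\qquad a(t)=\int_{-\tau}^tw,\qquad A=a\cdot f,\qquad V=w\cdot f,\qquad f^u=f_0+u\cdot f .$$

Consider Goh's transform $\eta(t)=\exp(-A(t))(\tilde\xi(t))$, where $\exp$ denotes the time-one flow. It satisfies $\dot\eta=(f^u+X)(\eta)$, where

$$
\begin{aligned}
X&=\exp(-A)_*(f^u+V)-\int_0^1\exp(-sA)_*V\,ds-f^u\\
&=[A,f^u]+\tfrac12[A,V]+\tfrac12[A,[A,f^u]]+\tfrac13[A,[A,V]]+O(|a|^3).
\end{aligned}
$$

In particular $X=O(|a|)$ in the $C^1$ norm. Let $\zeta=\eta-\xi$, and let $\|\cdot\|$ be the norm of $L^2(-\tau,\tau)$. Gronwall's inequality gives $\sup|\zeta|\le C\sqrt\tau\,\|a\|$.

The adjoint equation gives

$$\frac d{dt}\langle\lambda,\zeta\rangle=\langle\lambda,X(\xi)\rangle+O(|\zeta|^2+|a||\zeta|).$$

Moreover $\langle\lambda,[A,f^u]\rangle=-\langle\dot p,a\rangle$. Since $\lambda=\ell_0+O(\tau)$ and $a=O(\tau)$, we get

$$
\begin{aligned}
\frac d{dt}\big(\langle\lambda,\zeta\rangle+\langle p,a\rangle\big)={}&\langle p,w\rangle+\tfrac12\sum_{i,j}a_iw_jF_{ij}(\lambda)\\
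&-\tfrac12|a|^2+\mathcal B\big(a,a,\tfrac12u+\tfrac13w\big)+O(\tau|a|^2+|\zeta|^2+|a||\zeta|).
\end{aligned}
$$

The first two terms on the right vanish for $t<0$. For small $t>0$ we have $|z|\le2\varepsilon t+O(t^2)$. By (4.1) and (5.1), their sum is then at most

$$-\frac{t^2}{16}|w|^2+\frac32c_0\varepsilon t\,|a||w|\le9c_0^2\varepsilon^2|a|^2 .$$

The term in $\mathcal B$ is at most $3c_0\varepsilon|a|^2$, and $3c_0\varepsilon+9c_0^2\varepsilon^2<1/4$. Integrating, we obtain

$$\langle\lambda(\tau),\zeta(\tau)\rangle+\langle p(\tau),a(\tau)\rangle\le-\big(\tfrac14-C\tau\big)\|a\|^2 .$$

Let $d=\tilde\xi(\tau)-\xi(\tau)$. At time $\tau$ we have $d=\zeta+A(\xi)+O(|a|^2+|\zeta|^2)$. The linear independence of the $f_i$ gives $|a(\tau)|\le C(|d|+|\zeta(\tau)|)$. Since $\langle\lambda,A(\xi)\rangle=\langle p,a\rangle$, for small $\tau$ we conclude that

$$\langle\lambda(\tau),d\rangle+\tfrac18\|a\|^2\le C|d|^2. \tag{5.2}$$

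Now suppose that an admissible trajectory leaves $\xi(-\tau)$ at time $-\tau$ and reaches $\xi(\tau)$ at time $\tau-\delta$, with $0\le\delta\le2\tau$. Prolong it by $t\mapsto\xi(t+\delta)$, which is defined if $\tau$ is small. Then $d=\xi(\tau+\delta)-\xi(\tau)=O(\delta)$.

Since $\lambda$ is Lipschitz and $\langle\lambda,\dot\xi\rangle=1$, we have $\langle\lambda(\tau),d\rangle=\delta+O(\delta^2)$. Inequality (5.2) becomes $\delta+\frac18\|a\|^2\le C\tau\delta$. For small $\tau$ this forces $\delta=0$ and $\tilde u=u$. ∎

To state the main theorem, define

$$\mathcal N(U)=\{v\in\partial U:\ v+B(v)v\text{ is an outer normal to }U\text{ at }v\}.$$

Under HOGC this is the set of feet of the normals from $0$ to $\partial U$, in the metric $-\mathbb L$.

**Theorem 5.2.** *Let Assumptions 1–3 hold, with $\widehat u(0)=0$.*

**(a)** *Suppose that $\mathcal T=0$. Let $U$ be a convex body with $0\in\operatorname{int}U$ that satisfies (3.1). For every entry or exit extremal, the limit points of $Y$ form a connected subset of $\mathcal N(U)$, and the junction is not a spiral.*

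*If $U$ is subanalytic, the junction is a corner: $Y(t)\to v_*\in\mathcal N(U)$. If $U$ is also strictly convex, then $u(t)\to v_*$ after modification on a null set.*

**(b)** *Suppose that $\mathcal T\ne0$. Every neighbourhood of $0$ contains a strictly convex semialgebraic body $U$, with analytic boundary and with $0\in\operatorname{int}U$, which admits $(m-1)$-parameter families of entry and of exit extremals with spiral junctions.*

*Each of these extremals, concatenated with $\widehat\lambda$ and restricted to a small interval $[-\tau,\tau]$, projects onto the unique minimum-time trajectory between its end points.*

*Proof.* By (P3) we consider only exits.

(a) By Lemma 3.2, Proposition 4.1 applies to $H_0,\dots,H_m$ and $U^\mu$. The ratio $s/t$ lies between two positive constants, so its conclusions carry over to the time $t$. Statement (2) of that proposition excludes spirals.

It remains to translate the normality condition. The inequality $\langle v^\mu,x^\mu-v^\mu\rangle\le0$ for all $x\in U$ is equivalent to

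$$\big\langle(1+\langle\mu,v\rangle)v-|v|^2\mu,\ x-v\big\rangle\le0\qquad\text{for all }x\in U .$$

When $\mathcal T=0$ we have $B(v)v=\langle\mu,v\rangle v-|v|^2\mu$. So the condition says that $v\in\mathcal N(U)$.

(b) Take $U=\varepsilon K_\varepsilon$ with $\varepsilon$ small, and the extremals of Proposition 4.2. By (4.3), for all $v\in U$ and small $t>0$,

$$\langle p,v-u\rangle\le-\frac{|p|}{4\varepsilon}|v-u|^2\le-\frac{t^2}{16}|v-u|^2 .$$

Theorem 5.1 therefore applies. ∎

**Corollary 5.1.** *Under Assumptions 1–3, the following are equivalent.*

1. *The twist vanishes at $\ell_0$.*
2. *For every sufficiently small semialgebraic convex body $U$ with $0\in\operatorname{int}U$, all junctions at $\ell_0$ are corners.*
3. *The same holds for those junctions whose trajectories are time-optimal near $t=0$.*

**Remark 5.1.** Part (a) concerns extremals through $\ell_0$. If $\widehat\lambda$ is, up to a factor, the only singular lift of a piece of the reference trajectory ending at $q_0$, then the maximum principle makes (a) applicable to every minimizer containing that piece. When $U$ has flat faces, (a) gives a one-sided tangent but does not bound the number of switchings.

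## 6. Examples

### 6.1. Dubins' problem with anisotropic bounds

Consider the Euclidean Dubins system of [6],

$$\dot q=Re_1,\qquad\dot R=R\sum_{j=1}^{N-1}u_jA_j,\qquad(q,R)\in\mathbb R^N\times\mathrm{SO}(N),$$

where $A_j=e_{j+1}e_1^{\mathsf T}-e_1e_{j+1}^{\mathsf T}$. We let $u$ range in any subanalytic convex body $U$ with $0\in\operatorname{int}U$.

The line $q=te_1$, $R=I$, with the covector $dq_1$, is a singular arc. It satisfies HOGC, because all brackets of the controlled fields are tangent to $\mathrm{SO}(N)$. Moreover $\mathbb L=-I$, because $A_iA_je_1=-\delta_{ij}e_1$.

By Theorem 5.2(a), every junction with this extremal is a corner. If $U$ is a centred ellipsoid with distinct axes, the control tends to one of the $2(N-1)$ end points of the axes. If $U$ is a polytope, there is at most one possible value of $v_*$ in the relative interior of each face, namely the orthogonal projection of $0$ on its affine hull.

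### 6.2. A twisted system with three inputs

On $\mathbb R^3\times\mathbb R$ consider

$$\dot y=u,\qquad\dot x=1-L(y,u),\qquad L=\tfrac12|y|^2+\kappa\,y_3(y_1u_2-y_2u_1). \tag{6.1}$$

The line $y=0$, with the covector $dx$, satisfies Assumptions 1–3. Here $\mu=0$, $\mathcal T_{123}=\mathcal T_{231}=\kappa$ and $\mathcal T_{312}=-2\kappa$. In both cases below $L\ge c|y|^2$ on $\mathbb R^3\times U$. Thus the line is time-optimal, although it violates HOGC.

A trajectory from $(y^0,0)$ to $(0,x_f)$ has duration $x_f+J(y)$, where $J(y)=\int_0^\infty L\,dt$ and $y$ is extended by zero. Suppose that some minimizer of $J$, under the constraints $y(0)=y^0$ and $\dot y\in U$, vanishes for $t\ge x_f$. Then the time-optimal trajectories are exactly those for which $y$ minimizes $J$.

*The ball.* Let $U$ be the unit ball, $0<|\kappa|<1$ and $b=\sqrt{1-\kappa^2}$. Use cylindrical coordinates $(r,\vartheta,y_3)$, and set

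$$\varphi=\tfrac b6|y|^3,\qquad Q=\nabla\varphi+\kappa y_3r\,e_\vartheta .$$

Then

$$L+\dot\varphi=\tfrac12|y|^2+\langle Q,u\rangle,\qquad |Q|^2=\tfrac{b^2}4|y|^4+\kappa^2y_3^2r^2\le\tfrac14|y|^4 .$$

Hence $J\ge\varphi(y^0)$. Equality holds exactly when $r=|y_3|$ and $u=-Q/|Q|$ a.e. on $\{y\neq0\}$. On the cone $r=y_3>0$ this feedback is $u=-b\,y/|y|-\kappa e_\vartheta$, which is tangent to the cone.

Let $y^0$ lie on the cone, and let $x_f>t_*=|y^0|/b$. The unique minimizer is the spiral

$$|y|=b\,(t_*-t),\qquad\vartheta=\frac{\sqrt2\,\kappa}{b}\log(t_*-t)+\text{const},$$

followed by the singular arc.

*The cube.* Let $\mathcal K=\{y:\ y_3>0,\ |y_1|\le y_3/2,\ |y_2|\le y_3/2\}$. The following statement is proved in Appendix B.

**Proposition 6.1.** *Let $U=[-1,1]^3$. There is $\kappa_0>0$ with the following property. If $0<|\kappa|<\kappa_0$, $y^0\in\mathcal K$ and $x_f\ge2y^0_3$, then time-optimal trajectories of (6.1) from $(y^0,0)$ to $(0,x_f)$ exist. Each of them joins the singular line at a time $t_*<x_f$ and has no left derivative at $t_*$. In particular, no optimal control is piecewise continuous.*

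For $\kappa=0$, by contrast, each coordinate of $y$ moves to zero at unit speed and stays there.

### 6.3. The half-space condition

Condition (3.1) cannot simply be dropped. Take $m=2$, identify $\mathbb R^2$ with $\mathbb C$, and let $U$ be the unit disc. In (6.1) replace $L$ by

$$L=\tfrac12|y|^2+\tfrac12\langle y^2,u\rangle\ \ge 0 .$$

Then $\mathcal T=0$ and $\mu=(-2,0)$, so (3.1) fails. This is a borderline case of Dmitruk's condition on cycles [8].

The function $L$ vanishes along the solutions of $\dot y=-y^2/|y|^2$, which include circles of every size through the origin. On each interval $[2^{-k-1},2^{-k}]$ run through one such circle, of length $2^{-k-1}$. The resulting trajectory is time-optimal, because $\dot x\equiv1$. It is an exit extremal with the constant covector $dx$, because $L$ stays at its minimum. But $y(t)/t$ has no limit as $t\to0^+$.

## Appendix A. Uniqueness of the tangent

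We complete the proof of Proposition 4.1. We use the Łojasiewicz inequality in the following form [15, Theorem 3.1]. If $\Theta$ is subanalytic and $C^1$, then near each critical point $x_*$ one has $|\Theta-\Theta(x_*)|^\alpha\le C|\nabla\Theta|$ for some $\alpha\in[\frac12,1)$.

Let $U$ be subanalytic, and let $\Pi_U$ be the nearest-point projection onto it. The function

$$\Theta(x)=\tfrac14|x|^2-\tfrac12\operatorname{dist}(x,U)^2$$

is subanalytic and $C^1$, with $\nabla\Theta(x)=\Pi_U(x)-x/2$.

Along the blow-up, set $x=2P+Y$ and $v=\Pi_U(x)$. Since $Y\in U$, we have $\langle x-v,Y-v\rangle\le0$. This gives

$$|Y-v|^2\le2\langle P,v-Y\rangle\le2G .$$

It follows that $|x-v|^2=4|P|^2+O(G)$. Using also $|Y|^2=4W+|D|^2$, we find

$$|\nabla\Theta(x)|\le|v-Y|+\tfrac12|D|\le2\sqrt\Delta,\qquad\Theta(x)=2W+O(\Delta).$$

The limit set of $x(\sigma)$ as $\sigma\to-\infty$ is therefore a compact set of critical points of $\Theta$, all with the value $2W_*$. A finite covering gives one exponent $\alpha\in[\frac12,1)$ such that $|W-W_*|\le C\Delta^{1/(2\alpha)}$ near $-\infty$.

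Put $\widetilde\Delta=\Delta+e^\sigma$ and $\widetilde W=W-W_*+Ke^\sigma$. By (4.2), for large $K$ we have, near $-\infty$,

$$\widetilde W'\ge\widetilde\Delta,\qquad 0<\widetilde W^\alpha\le C\widetilde\Delta^{1/2}.$$

Hence $(\widetilde W^{1-\alpha})'\ge c\,\widetilde\Delta^{1/2}$, and $\widetilde\Delta^{1/2}$ is integrable near $-\infty$. Since $|P'|\le C\widetilde\Delta^{1/2}$, the function $P$ converges. So does $Y=2P+D$. ∎

## Appendix B. Chattering in the cube

We prove Proposition 6.1. Write $J_\kappa$ for $J$, and take $|\kappa|<1/2$. On the cube,

$$(1-2|\kappa|)J_0\le J_\kappa\le(1+2|\kappa|)J_0. \tag{B.1}$$

The integrand is non-negative and affine in $u$, so $J_\kappa$ is lower semicontinuous for locally uniform convergence of admissible curves. Its infimum is continuous in $y^0$, because nearby points are joined by short admissible segments. Consequently minimizers exist, and locally uniform limits of minimizers are minimizers. Tails of minimizers, and their rescalings $y(ct)/c$, are minimizers too.

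Let $y^0\in\mathcal K$ with $y^0_3=1$. For $\kappa=0$ the minimizer is unique and satisfies $y(3/4)=(0,0,1/4)$. By (B.1) and compactness, there is $\kappa_0>0$ such that, for $|\kappa|<\kappa_0$ and all such $y^0$, every minimizer satisfies

$$y(3/4)\in\mathcal K,\qquad \tfrac15\le y_3(3/4)\le\tfrac3{10}.$$

Now let $y$ be a minimizer starting anywhere in $\mathcal K$. Define $t_0=0$ and $t_{k+1}=t_k+\frac34y_3(t_k)$. By rescaling and induction, $y(t_k)\in\mathcal K$ and $y_3(t_{k+1})\le\frac3{10}y_3(t_k)$. Thus $t_k$ increases to a limit $t_*$, and

$$t_*-t_k\le\tfrac{15}{14}\,y_3(t_k).$$

We have $y(t_*)=0$, and $y$ vanishes after $t_*$ by minimality. Since $t_*<x_f$, the minimizers of $J_\kappa$ correspond exactly to the time-optimal trajectories.

Suppose that $\kappa\ne0$ and that $y(t)/(t_*-t)\to a$ as $t\uparrow t_*$. Evaluating along $t_k$ gives $a\in\mathcal K$. Also $a_3\le1$, so $|a_1|,|a_2|\le1/2$. As $c\to0$, the minimizers $y(t_*-c+ct)/c$ converge to $\bar y(t)=\max(1-t,0)\,a$. Hence $\bar y$ is a minimizer.

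Choose a non-zero function $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$, and add to $\bar y$ the perturbation

$$\frac\rho4\,\phi(t)\,\big(\cos(t/\rho),\ -\operatorname{sgn}(\kappa)\sin(t/\rho),\ 0\big).$$

For small $\rho>0$ the new curve is admissible. The terms of $J_\kappa$ that are linear in the perturbation are $O(\rho^2)$, by integration by parts. The cost therefore changes by

$$-\frac{|\kappa|\rho}{16}\int_0^1\bar y_3\,\phi^2\,dt+O(\rho^2),$$

which is negative for small $\rho$. This contradicts the minimality of $\bar y$. ∎
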